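\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Two Slots Suffice: A Short Proof for Weighted Throughput\\ with an Active-Time Budget on Proper Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit weighted throughput maximization in the active-time model.
There are \(n\) preemptive jobs with integer windows and processing times, and a machine that runs up to \(m\) jobs per time slot and may be active in at most \(K\) slots.
Albers and van der Heijden showed that on proper intervals an optimal schedule can be found in \((nK)^{O(m)}\) time.
The difficult step is to show that some optimal schedule never has more than \(2m-1\) partially processed jobs.
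We give a short, self-contained proof of their theorem.
In place of an induction with a case analysis, one extremal choice shows that all jobs that are partially processed at a given moment appear in just two slots, and that these two slots share a job.
The bound \(2m-1\) follows at once, and an example shows that it is tight.
We also shorten the proof of their \(\Omega(1/\log K)\)-approximation for general intervals with unbounded parallelism.
\end{abstract}

\section{Introduction}
A machine that can run several jobs at once often costs about the same whether it is lightly or fully loaded.
The active-time model of Chang, Gabow and Khuller \cite{CGK14} therefore charges only for the time slots in which the machine is switched on.
When the number of such slots is limited, the scheduler has to decide both when to switch the machine on and which jobs are worth running.

The problem is defined as follows.
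Every job \(j\in J=\{1,\dots,n\}\) comes with a window \(W_j=\{r_j,\dots,d_j\}\) of integer time slots, an integer processing time \(p_j\), and a weight \(w_j\ge0\).
The input also contains a capacity \(m\ge1\) and a budget \(K\ge1\).
A \emph{schedule} gives each slot \(t\) a set \(A(t)\) of at most \(m\) jobs whose windows contain \(t\).
At most \(K\) slots may be \emph{active}, meaning that \(A(t)\neq\emptyset\).
Job \(j\) is \emph{completed} if it appears in \(p_j\) slots, and we seek a schedule whose completed jobs have maximum total weight.
Partial work earns nothing, so we require every job to appear in exactly \(p_j\) slots or in none.
We assume \(1\le p_j\le\min\{K,|W_j|\}\), since any other job is either free or impossible to complete.
We write \(w(S)=\sum_{j\in S}w_j\), and running times count arithmetic operations.

Most work on this model concerns completing all jobs in as few active slots as possible.
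That problem is polynomial for unit jobs \cite{CGK14}.
For arbitrary processing times it is NP-hard \cite{SP21} and has a \(2\)-approximation \cite{CKM17}.
Throughput under a budget was treated for unit jobs in \cite{CGK14}, and for weighted jobs of arbitrary length by Albers and van der Heijden \cite{AH26}.
For \(m=\infty\), they prove NP-hardness and give an \(\Omega(1/\log K)\)-approximation.
For laminar intervals, they give an FPT algorithm in the parameters \(K\) and \(m\).
Their main structural result concerns proper intervals, where it leads to an exact \((nK)^{O(m)}\)-time algorithm \cite[Theorem~3]{AH26}.
This theorem is our main subject, and we know of no other proof of it.

\subsection{Related work}
Our arguments are close to three lines of earlier work, although no result from them is needed in the proofs.

\subsubsection{Ordered preemptive schedules}
Baptiste et al.\ \cite{BBCDKS} minimize the mean flow time of equal-length jobs on parallel machines by means of \emph{irreducible} schedules.
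These satisfy the same ordering condition as the canonical schedules of \cite{AH26}, and they are obtained by exchanges that decrease a potential.
Lemma~\ref{lem:canonical} is this known exchange argument, combined with the usual shifting of work to the left.

\subsubsection{Two-colored tournaments}
Sands, Sauer and Woodrow \cite{SSW82} proved that a finite tournament with two-colored arcs has a vertex that reaches every other vertex by a monochromatic path.
Once the ordering condition is written as a choice between two set inclusions, Lemma~\ref{lem:two} can be read as an instance of their theorem, with one color for each inclusion.
The order of the jobs gives a direct proof in a few lines.

\subsubsection{Interval stabbing}
Choosing a given number of points to hit as many intervals as possible, or intervals of the largest total weight, is a known application of dynamic programming; see Damaschke \cite{Dam17} and Brank and Ho\v{c}evar \cite{BH26}.
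We recall the basic recurrence in Section~\ref{sec:general}.

\subsection{Our contributions}
We give simpler proofs of two theorems of \cite{AH26}, each at full strength.
The first is our main result.
\begin{center}
\begin{tabular}{llll}
\hline
Interval family & Parameters & Result & First proved in\\
\hline
Proper & parameterized \(m\) & exact, \((nK)^{O(m)}\) time & \cite[Theorem 3]{AH26}\\
General & \(m=\infty\) & \(\Omega(1/\log K)\)-approx., \(\mathrm{poly}(n,K)\) time & \cite[Theorem 2]{AH26}\\
\hline
\end{tabular}
\end{center}

For proper intervals, we keep the plan of Albers and van der Heijden: remove inversions, bound the number of jobs split across a boundary, and store these jobs together with one index in a dynamic program.
They obtain the bound \(2m-1\) by contradiction, building fuller and fuller slots through a strong induction whose step has three cases \cite[Lemma~7]{AH26}.
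We instead name two slots that contain every split job.
This stronger statement needs neither the induction nor the cases.
The dynamic program also becomes simpler.
Its index is always the largest job completed so far, so it does not guess a cut or distinguish live, open and closed jobs.
The potential that removes inversions also limits the time horizon.

For \(m=\infty\), we keep their buckets and their blocks of consecutive slots.
One argument then covers all buckets.
It replaces both their greedy analysis and their separate treatment of long jobs, and it raises the constant slightly, from \(1-e^{-1/8}\) to \(1/8\).
We do not revisit the hardness results or the laminar algorithm.

Section~\ref{sec:proper} contains the complete proof for proper intervals.
Section~\ref{sec:general}, which is independent of it, treats unbounded parallelism.

\section{Proper intervals with parameterized \texorpdfstring{\(m\)}{m}}\label{sec:proper}
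In a \emph{proper} instance, no window is a strict subset of another.
We can then number the jobs so that \(r_1\le\dots\le r_n\) and \(d_1\le\dots\le d_n\), and this is the only property of the windows that we use.
Let
\[
C=\{r_j+a : j\in J,\ a=0,\dots,K-1\},
\]
a set of at most \(nK\) candidate slots.

\begin{definition}[Inversion, \cite{AH26}]
An \emph{inversion} consists of jobs \(i<j\) and slots \(t<t'\) with \(j\in A(t)\setminus A(t')\) and \(i\in A(t')\setminus A(t)\).
\end{definition}

\begin{lemma}[Canonical schedule]\label{lem:canonical}
Every proper instance has an optimal schedule that has no inversion and whose active slots all lie in \(C\).
\end{lemma}
\begin{proof}
Among the finitely many optimal schedules, take one that minimizes \(\Phi=\sum_t\sum_{j\in A(t)}(n+1-j)\,t\).
In an inversion we would have \(r_i\le r_j\le t<t'\le d_i\le d_j\).
We could then move \(i\) from \(t'\) to \(t\) and \(j\) from \(t\) to \(t'\), which lowers \(\Phi\) by \((j-i)(t'-t)\).
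So there is no inversion.

Now let \(t\) be the first slot of a maximal run of consecutive active slots.
Then \(t\) is a release time, as otherwise we could lower \(\Phi\) by moving all of \(A(t)\) to slot \(t-1\).
The run has at most \(K\) slots, so it lies in \(C\).
\end{proof}

Consider a schedule without inversions and an integer \(h\), which marks the boundary after slot \(h\).
Divide the slots of each job \(j\) into
\[
P_j=\{t\le h: j\in A(t)\}\qquad\text{and}\qquad Q_j=\{t>h: j\in A(t)\},
\]
and call \(j\) \emph{split} at \(h\) if both sets are nonempty.
For all jobs \(i<j\),
\begin{equation}\label{eq:dichotomy}
P_j\subseteq P_i\qquad\text{or}\qquad Q_i\subseteq Q_j,
\end{equation}
because slots \(t\in P_j\setminus P_i\) and \(t'\in Q_i\setminus Q_j\) would form an inversion.

\begin{lemma}[Two slots suffice]\label{lem:two}
Suppose that a schedule without inversions has a job split at \(h\).
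Then there are slots \(t\le h<t'\) such that \(A(t)\cup A(t')\) contains every job split at \(h\), and \(A(t)\cap A(t')\ne\emptyset\).
In particular, at most \(2m-1\) jobs are split at \(h\).
\end{lemma}
\begin{proof}
Let \(k\) be the largest split job such that \(P_k\subseteq P_i\) for all split jobs \(i\le k\).
It exists because the smallest split job has this property.
Pick any \(t\in P_k\) and \(t'\in Q_k\).
Both slots contain \(k\), and \(A(t)\) contains every split job \(i\le k\).

Suppose that \(A(t')\) misses a split job \(j>k\), and take the smallest such \(j\).
Every split job \(i\) with \(k\le i<j\) has \(t'\in Q_i\setminus Q_j\), so \(P_j\subseteq P_i\) by \eqref{eq:dichotomy}.
Since this includes \(i=k\), we also get \(P_j\subseteq P_k\subseteq P_i\) for every split job \(i<k\).
Thus \(j\) has the property that defines \(k\), which contradicts \(j>k\).
\end{proof}

The dynamic program builds a schedule one active slot at a time.
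A \emph{state} is a triple \((h,c,x)\).
Here \(h\in C\cup\{-\infty\}\) is the latest active slot, and \(c\in\{0,\dots,n\}\) is the largest job completed so far, or \(0\) if there is none.
The vector \(x\) records the progress \(x_j\in\{0,\dots,p_j-1\}\) of the unfinished jobs and has at most \(2m-1\) nonzero entries.
The initial state is \((-\infty,0,\mathbf 0)\).
Job \(j\) is \emph{eligible} in a state if \(x_j>0\) or \(j>c\).

A \emph{transition} from \((h,c,x)\) picks a slot \(t\in C\) with \(t>h\), and a nonempty set \(X\) of at most \(m\) eligible jobs whose windows contain \(t\).
It adds one to \(x_j\) for each \(j\in X\).
For each \(j\) whose counter reaches \(p_j\), it gains \(w_j\), resets \(x_j\) to \(0\), and replaces \(c\) by \(\max\{c,j\}\).
Finally it replaces \(h\) by \(t\).
The transition is allowed if the new vector again has at most \(2m-1\) nonzero entries.

Let \(\mathrm{DP}_b(\sigma)\) be the largest gain of a sequence of \(b\) transitions from the initial state to the state \(\sigma\), or \(-\infty\) if there is no such sequence.
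These values are computed for \(b=1,\dots,K\) by
\[
\mathrm{DP}_b(\sigma')=\max_{\sigma\to\sigma'}\bigl\{\mathrm{DP}_{b-1}(\sigma)+\mathrm{gain}(\sigma\to\sigma')\bigr\}.
\]
The algorithm returns a sequence of largest gain among those that have at most \(K\) transitions and end with \(x=\mathbf 0\).

\begin{theorem}[{\cite[Theorem 3]{AH26}}]\label{thm:proper}
On proper intervals with capacity \(m\) and active-time budget \(K\), a schedule of maximum weight can be computed in \((nK)^{O(m)}\) time.
\end{theorem}
\begin{proof}
For soundness, take a sequence of at most \(K\) transitions that ends with \(x=\mathbf 0\), and set \(A(t)=X\) for each of its choices \((t,X)\).
This respects the windows, the capacity and the budget.
Once a job \(j\) has received \(p_j\) units, we have \(x_j=0\) and \(j\le c\).
Since \(c\) never decreases, \(j\) is never eligible again.
Hence every job receives \(p_j\) units or none, and the gain is the weight of the completed jobs.

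For completeness, take the schedule of Lemma~\ref{lem:canonical} and make the choices \((t,A(t))\) for its active slots from left to right.
After slot \(h\), the nonzero entries of \(x\) belong exactly to the jobs split at \(h\), and by Lemma~\ref{lem:two} there are at most \(2m-1\) of them.
It remains to check that each job \(j\) in the next active slot is eligible.
If \(j\) has run before, then \(x_j>0\).
Otherwise \(j\ne c\), and \(j<c\) is impossible, because job \(c\) would then run entirely before the smaller job \(j\), which gives an inversion.
So all these choices are transitions.
They end with \(x=\mathbf 0\) and gain the optimal weight.

For the running time, a vector \(x\) is described by \(2m-1\) items, each either blank or a pair \((j,x_j)\) with \(1\le x_j<K\).
So there are at most \((nK+1)(n+1)(nK)^{2m-1}\) states.
Each has at most \(nK\cdot n^m\) transitions, and the recurrence has \(K\) rounds.
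The total time is \((nK)^{O(m)}\).
\end{proof}

\begin{remark}[Tightness]
No choice of optimal schedule improves on \(2m-1\) in general.
Take \(K=4m-2\) and \(2m-1\) jobs, each with weight \(1\), processing time \(2m\) and window \(\{1,\dots,K\}\).
Following McNaughton's wrap-around rule \cite{McN59}, give job \(j\) the slots congruent to \(2m(j-1)+1,\dots,2mj\) modulo \(K\).
These are distinct, and every slot receives \(m\) jobs because \(2m(2m-1)=mK\).
So every optimal schedule completes all jobs.
The window has only \(2m-1\) slots on each side of the boundary \(h=2m-1\), so all \(2m-1\) jobs are split there.
\end{remark}

\section{General intervals with unbounded parallelism}\label{sec:general}
Now let the windows be arbitrary and let \(m=\infty\).
A set of active slots can then complete every job \(j\) that has at least \(p_j\) of these slots in its window.
Following \cite{AH26}, we group the jobs by length.
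For \(q=1,2,4,\dots,2^{\lceil\log_2K\rceil}\), let \(J_q=\{j: q/2<p_j\le q\}\).
Fix an optimal schedule, and let \(\mathrm{OPT}_q\) be the weight that it completes in \(J_q\), so that \(\mathrm{OPT}=\sum_q\mathrm{OPT}_q\).

For a given \(q\), put \(\ell=\min\{2q,K\}\) and \(L=\lfloor K/\ell\rfloor\).
Since \(K/\ell\ge1\), we have \(L\ge K/(2\ell)\ge K/(4q)\).
A \emph{block} is a set of \(\ell\) consecutive slots, and it \emph{serves} job \(j\) if it contains at least \(p_j\) slots of \(W_j\).
Any \(L\) blocks fit within the budget.

\begin{lemma}\label{lem:blocks}
Some family of at most \(L\) blocks serves jobs of \(J_q\) of total weight at least \(\mathrm{OPT}_q/8\).
\end{lemma}
\begin{proof}
Let \(a_1<\dots<a_k\) be the active slots of the optimal schedule, where \(k\le K\), and let \(g=\lfloor q/2\rfloor+1\).
For each multiple \(c\) of \(g\) in \(\{1,\dots,k\}\), consider the slots \(a_c+(i-c)\) with \(1\le i\le k\) and \(|i-c|<q\).
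They are consecutive and there are at most \(\ell\) of them, so they lie in a block \(B_c\).

Let \(j\in J_q\) be a completed job.
There is a set \(I\) of \(p_j\) consecutive indices with \(a_i\in W_j\) for all \(i\in I\).
As \(p_j\ge g\), the set \(I\) contains a multiple \(c\) of \(g\).
For each \(i\in I\), the slot \(a_c+(i-c)\) belongs to \(B_c\) because \(|i-c|<p_j\le q\), and it belongs to \(W_j\) because it lies between \(a_c\) and \(a_i\).
Hence \(B_c\) serves \(j\).

There are at most \(K/g\le 2K/q\le 8L\) blocks \(B_c\).
Divide them into eight families of at most \(L\) blocks and take the best family.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 2]{AH26}}]
On general intervals with \(m=\infty\), a schedule of weight at least
\[
\frac{\mathrm{OPT}}{8(\lceil\log_2K\rceil+1)}
\]
can be computed in time polynomial in \(n\) and \(K\).
\end{theorem}
\begin{proof}
There are \(\lceil\log_2K\rceil+1\) buckets.
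By Lemma~\ref{lem:blocks}, it suffices to find a best family of at most \(L\) blocks for each nonempty bucket, and to activate the best of these families.

Every \(j\in J_q\) has \(p_j\le\min\{\ell,|W_j|\}\).
So the block starting at \(s\) serves \(j\) if and only if \(s\in F_j=[r_j+p_j-\ell,\ d_j-p_j+1]\), as observed in \cite{AH26} for \(\ell=K\).
We therefore need \(L\) points, with repetition allowed, that hit intervals \(F_j\) of maximum total weight.
The points may be taken among the left endpoints of these intervals.
Let \(D_b(s)\) be the best weight for \(b\) such points of which \(s\) is the largest.
An interval that contains \(s\) and an earlier chosen point also contains the point chosen just before \(s\).
Hence, with \(j\) ranging over \(J_q\),
\[
D_1(s)=w(\{j: s\in F_j\}),\qquad
D_b(s)=\max_{s'\le s}\bigl\{D_{b-1}(s')+w(\{j: s\in F_j,\ s'\notin F_j\})\bigr\}.
\]
The table has at most \(nK\) entries, and \(\max_sD_L(s)\) gives the required family.
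\end{proof}

\section{Conclusion and Future Work}
In a schedule without inversions, the jobs split at a boundary are few because two slots with a common job contain them all.
This gives the tight bound \(2m-1\) directly, and with it a short proof of the \((nK)^{O(m)}\)-time algorithm for proper intervals.

The questions raised in \cite{AH26} about faster algorithms for proper intervals and better approximations for \(m=\infty\) are not settled here.
Our tight example shows that progress on the first cannot come from a smaller worst-case bound on the number of split jobs.

\end{document}
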